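# Optimal Continual Learning is NP-hard by Rounding Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knoblauch, Husain and Diethe (2020) state that Continual Learning (CL) without forgetting is NP-hard when the solution sets of tasks include all tropical hypersurfaces or all polytopes. We give a short proof whose only outside ingredient is the NP-hardness of 3-SAT. Each clause becomes one solution set, and the signs of the learned parameter are the truth assignment. The argument covers tropical hypersurfaces, polytopes that need not be convex, and convex polytopes over binary weights. For convex polytopes over real weights, the published statement is known to hold only vacuously unless P = NP. The companion theorem on perfect memory is known to be false as printed, and we prove a corrected form in a few lines.

## 1. Introduction

A Continual Learning (CL) algorithm meets tasks one at a time and is meant to stay competent on all of them. The failure to do so is called *catastrophic forgetting* (McCloskey & Cohen, 1989). Knoblauch, Husain & Diethe (2020), henceforth KHD, identify each task with the set of parameters that solve it. They call an algorithm *optimal* if its output always lies in every set seen so far. Their Theorem 1 says that optimal CL is NP-hard whenever these sets, or their finite intersections, include the tropical hypersurfaces or the polytopes. Their Theorem 2 says that it also requires perfect memory.

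A machine-checked audit by Knoblauch & Diethe (2026) has since determined what survives. Two conflicting tasks already rule out every optimal algorithm, so Theorem 1 is vacuous as printed. It acquires content under *weak optimality*, which asks for a common solution only when one exists. Its tropical case then holds, while its case of convex polytopes in $\mathbb R^n$ is false unless P = NP. The audit also refutes Theorem 2.

The simplest non-vacuous proof of the tropical case that we know is the audit's, which leaves the hardness to Theobald (2006, Lemma 4.2). Theobald first confines the parameter to the Boolean cube, with one "structural" hypersurface per variable. He then builds hypersurfaces for the clauses, using the rule that tropical products correspond to unions. To keep the degree at two, he distinguishes cases by the number of positive literals and introduces auxiliary variables. He also mentions a cubic variant, which avoids the cases but keeps the structural hypersurfaces and the products. Separately, the audit gives a one-line reduction when the parameter space *is* the Boolean cube and the tasks *are* clauses (its Theorem 5.1). That result does not address the hypotheses of KHD, and it leads to our question:

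> *Does the parameter have to be Boolean at all?*

It does not: the signs of its coordinates are enough. Our contributions are the following.

1. We represent a clause with literals $\ell_1,\ell_2,\ell_3$ by the single expression $\max(1,\ell_1,\ell_2,\ell_3)$ (Lemma 1). This needs no structural hypersurfaces, tropical products, cases by polarity or auxiliary variables.
2. We deduce NP-hardness by rounding signs (Theorem 1). The same proof covers two classes of polytopes and a max-pooling model (Example 1).
3. We prove a corrected perfect memory theorem by writing down a decoder (Theorem 2; Corollary 2).

Several ingredients are borrowed. Weak optimality, and the step of feeding in a formula and testing the output, come from the audit. Our clause set is a sign-symmetric version of the linear polynomial that Theobald (2006, Lemma 4.3) uses for clauses with only negative literals. Grigoriev & Shpilrain (2014) encode clauses by similar tropical equations. The memory proof is the continuation argument of automata theory (Nerode, 1958), which the audit uses for its Theorem 4.3.

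Sections 2 and 3 fix the setting. Section 4 constructs the clause sets, Section 5 proves the main results, and Section 6 discusses them. The Appendix verifies side claims on which the main proofs do not depend.

## 2. Preliminaries

Let $\Theta$ be a parameter space and $\mathcal Q$ a class of tasks. A criterion $\mathcal C:\Theta\times\mathcal Q\to\{0,1\}$ records whether a parameter solves a task.

**Definition 1 (Solution sets).** For $P\in\mathcal Q$, let $\mathrm{Sat}(P)=\{\theta:\mathcal C(\theta,P)=1\}$. A *history* is a list $H=(P_1,\dots,P_t)$ of tasks with $t\ge1$, and
$$\mathrm{Sat}(H)=\mathrm{Sat}(P_1)\cap\dots\cap\mathrm{Sat}(P_t).$$
The history is *feasible* if this set is non-empty. We write $\mathrm{Sat}_{\mathcal Q}$ for the collection of all sets $\mathrm{Sat}(P)$, and $\mathrm{Sat}_\cap$ for the collection of all sets $\mathrm{Sat}(H)$.

**Definition 2 (Shapes).** We consider three classes of sets, all described by rational data.

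- **(a) Tropical hypersurfaces in $\Theta=\mathbb R^n$.** A tropical polynomial is the maximum of finitely many terms $b_\alpha+\alpha^\top\theta$ with distinct exponents $\alpha\in\mathbb N^n$. Its hypersurface is the set of points where at least two terms attain the maximum.
- **(b) Polytopes in $\Theta=\mathbb R^n$, not necessarily convex.** These are connected finite unions of convex polytopes, each given by linear inequalities.
- **(c) Convex polytopes on $\Theta=\{-1,1\}^n$.** These are the subsets of $\Theta$ cut out by finitely many linear inequalities.

A statement about running time needs an encoding, which KHD leave implicit. Tasks are finite strings, and the dimension $n$ is part of the input. For a class $S$ of shapes, we read $\mathrm{Sat}_\cap\supseteq S$ effectively: from a description of $A\in S$, a history with solution set $A$ can be computed in polynomial time. The hypothesis $\mathrm{Sat}_{\mathcal Q}\supseteq S$ is the special case in which that history has one task.

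## 3. Continual Learning & Weak Optimality

**Definition 3 (Continual Learning).** A CL algorithm maintains a *state* $(\theta_t,I_t)$, consisting of a parameter and any further information. The initial state is fixed, and each new state is a function of the previous state and the new task. We write $s(H)$ for the state after the history $H$, and $\theta(H)$ for its parameter.

**Definition 4 (Optimality).** A CL algorithm is *optimal* if $\theta(H)\in\mathrm{Sat}(H)$ for every history. It is *weakly optimal* if this holds for every feasible history.

**Remark 1.** Every optimal algorithm is weakly optimal. Weakly optimal algorithms always exist: store the history and choose a common solution when there is one. KHD also require that tasks with equal solution sets trigger equal updates. Our theorems hold with or without this requirement.

**Definition 5 (Hardness).** (Weakly) optimal CL is *NP-hard* if, for every (weakly) optimal algorithm, 3-SAT can be decided in polynomial time with an oracle for $H\mapsto\theta(H)$.

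Our reduction makes one oracle call and reads only the signs of the answer.

## 4. A Convenient Relaxation

Encode *true* as $1$ and *false* as $-1$. A literal is then a linear form $\ell(\theta)=\pm\theta_i$. An assignment $z\in\{-1,1\}^n$ satisfies a clause exactly when $\ell(z)=1$ for one of its literals. We use the classical fact that 3-SAT is NP-hard. This is the problem of deciding whether some assignment satisfies every clause in a given list, where each clause has three literals on distinct variables (Cook, 1971; Garey & Johnson, 1979).

**Definition 6 (Relaxation).** A set $A\subseteq\Theta$ *relaxes* a clause if

- (i) $A$ contains every assignment that satisfies the clause, and
- (ii) at every point of $A$, some literal of the clause is positive.

**Lemma 1.** *In each of the classes (a), (b) and (c), every clause $\ell_1\vee\ell_2\vee\ell_3$ has a relaxation that can be written down in polynomial time.*

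*Proof.* (a) Take the set of points where
$$\max(1,\ell_1,\ell_2,\ell_3)$$
is attained at least twice. At a satisfying assignment, the maximum is $1$ and is attained by the constant and by a true literal. This gives (i). In any tie for the maximum, one of the tied terms is a literal, and its value is at least $1$. This gives (ii).

Adding the sum of the clause's three variables to all four terms preserves ties and makes the exponents non-negative. The set is therefore the hypersurface of a tropical polynomial with four terms and degree at most four.

(b) Take the union of the three boxes $\{\theta\in[-2,2]^n:\ell_j(\theta)\ge1\}$, which have a common interior point. Both properties are immediate.

(c) Take $\{z\in\{-1,1\}^n:\ell_1(z)+\ell_2(z)+\ell_3(z)\ge-1\}$. This is exactly the set of satisfying assignments. ∎

**Remark 2.** Since the degree in (a) is bounded, the lemma holds for both sparse and dense encodings of polynomials. If tropical polynomials are defined with minima, negating the four terms before the shift gives the same set.

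## 5. Main Results

We treat running time first and memory second. Both proofs are given in full.

### 5.1 Computational Complexity

**Theorem 1.** *Let $S$ be one of the classes (a), (b) or (c). If $\mathrm{Sat}_{\mathcal Q}\supseteq S$ or $\mathrm{Sat}_\cap\supseteq S$, then weakly optimal CL is NP-hard. In particular, so is optimal CL.*

*Proof.* Given a 3-SAT formula, use Lemma 1 and the hypothesis to compute, for each clause, a history whose solution set relaxes it. Concatenate these histories into $H$. Let $z$ be the vector of signs of $\theta(H)$, with zero rounded to $1$. Accept if and only if $z$ satisfies the formula.

An unsatisfiable formula is never accepted. If the formula is satisfiable, then $H$ is feasible by (i), so $\theta(H)$ lies in every one of the relaxations. By (ii), each clause has a literal that is positive at $\theta(H)$. That literal equals $1$ at $z$, so the formula is accepted. ∎

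Only the two properties in Definition 6 were used, so the same proof gives a more general statement.

**Corollary 1.** *Let $\{-1,1\}^n\subseteq\Theta\subseteq\mathbb R^n$. Suppose that from any clause one can compute, in polynomial time, a history whose solution set relaxes it. Then weakly optimal CL is NP-hard.*

**Example 1.** Consider a linear filter followed by max-pooling,
$$f_\theta(x_1,x_2,x_3)=\max_{j}\theta^\top x_j .$$
As in Example 1 of KHD, say that $\theta$ solves a data set if every absolute prediction error is at most $\varepsilon$. Fix $0\le\varepsilon<1$. For a clause, take the single observation with label $1$ in which $x_j$ is the coefficient vector of $\ell_j$. Its solution set is
$$\{\theta:\ 1-\varepsilon\le\max_j\ell_j(\theta)\le1+\varepsilon\},$$
which relaxes the clause. Weakly optimal CL is therefore NP-hard for this model, even with one observation per task. This is in the spirit of the hardness of training small networks (Blum & Rivest, 1992).

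One case of KHD's Theorem 1 remains, and it is the one in their linear example: convex polytopes in $\mathbb R^n$. We do not prove non-vacuous hardness for it. The following observations of the audit show why.

**Proposition 1 (Knoblauch & Diethe, 2026).** *Let $S$ be the class of convex polytopes in $\mathbb R^n$, given by inequalities. The statement of Theorem 1 for optimal CL holds vacuously for this $S$. The statement for weakly optimal CL holds if and only if* P = NP.

The proof is in Appendix A. Together, Theorem 1 and Proposition 1 cover every case of the published hardness theorem.

### 5.2 Memory Requirements

KHD intend to group together the parameters that no task can tell apart. These groups are the classes
$$[\theta]=\{\theta':\ \mathcal C(\theta',P)=\mathcal C(\theta,P)\text{ for all }P\in\mathcal Q\}.$$
Their formal definition instead uses the intersection $E(\theta)$ of all solution sets containing $\theta$, which can be larger. We follow the audit and work with $[\theta]$.

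**Definition 7 (Perfect memory).** Let $F$ contain one point from each class. A CL algorithm has *perfect memory* if there is a map $h$ such that, for every history $H$,
$$F\cap\mathrm{Sat}(H)\subseteq h(s(H))\subseteq\mathrm{Sat}(H).$$

**Theorem 2.** *Suppose that every class $[\theta]$ belongs to $\mathrm{Sat}_\cap$, and that the state $s(H)$ of a CL algorithm determines whether $H$ is feasible. Then there is a map $h$ with $h(s(H))=\mathrm{Sat}(H)$ for all $H$. In particular, the algorithm has perfect memory for every choice of $F$.*

*Proof.* For each $\theta$, fix a history $G_\theta$ with solution set $[\theta]$. Since $\mathrm{Sat}(H)$ is a union of classes, it contains $\theta$ exactly when the concatenation $HG_\theta$ is feasible. So let $h(s)$ be the set of all $\theta$ for which running $G_\theta$ from the state $s$ ends in a state that signals feasibility. ∎

The hypotheses of KHD concern a set $C_t$ that can be computed from the state. They imply the feasibility hypothesis above.

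**Corollary 2.** *Suppose that every class $[\theta]$ belongs to $\mathrm{Sat}_\cap$. Suppose also that $s(H)$ determines a set $C\subseteq\mathrm{Sat}(H)$ that meets the same members of $\mathrm{Sat}_{\mathcal Q}$ as $\mathrm{Sat}(H)$ does. Then the algorithm has perfect memory.*

*Proof.* If $H$ is infeasible, then $C$ is empty. If $H$ is feasible, then $\mathrm{Sat}(H)$ meets the solution set of the first task in $H$, and hence so does $C$. Thus the state determines feasibility, and Theorem 2 applies. ∎

**Remark 3.** Corollary 2 differs from KHD's Theorem 2 in three ways. It drops their condition $C_t\subseteq C_{t-1}$. It uses $[\theta]$ in place of $E(\theta)$. It also assumes that $C$ exists, which weak optimality does not guarantee. The last two changes are needed, as the audit's counterexamples show (Appendix B).

## 6. Implications for CL

Theorem 1 asks nothing of the algorithm on infeasible histories. Even a polynomial bound on total running time that holds only for feasible histories would give P = NP, because the reduction can reject once the bound is exceeded. Assuming that all tasks share a solution, as in Peng et al. (2023), therefore does not by itself make CL tractable. Nor does it help that each task is easy, since every set in Lemma 1 contains an obvious point.

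Theorem 2 attributes exact recall to the ability to notice that tasks have become incompatible. A learner without that ability may discard some information. Lower bounds on what it must still store are given by Knoblauch & Diethe (2026), and by Chen et al. (2022) in a PAC model.

## 7. Conclusion

The hardness theorem of KHD rests on one observation: a tie in $\max(1,\ell_1,\ell_2,\ell_3)$ makes some literal positive. A learner that does not forget must therefore reveal a satisfying assignment in the signs of its parameter. Once its hypotheses are corrected, the memory theorem follows by continuing the learner's run and testing feasibility.

## A. Proofs: Side Claims on Hardness

### A.1 Proof of Proposition 1

Two distinct points are disjoint convex polytopes. Under either containment hypothesis, some history is therefore infeasible, and no optimal algorithm exists. This proves the first claim.

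If P = NP, the condition in Definition 5 holds trivially. Conversely, let the tasks be the bounded systems of rational linear inequalities. Storing all inequalities and solving them by linear programming is weakly optimal and takes polynomial time (Khachiyan, 1979). NP-hardness would then put 3-SAT in P.

This algorithm can also meet the extra requirement in Remark 1, by first putting each task in a canonical form. Use one fixed system for the empty set. For any other set, write its affine hull in reduced row echelon form, eliminate the pivot variables, and delete redundant inequalities. Then scale the remaining inequalities to coprime integers and sort them. With linear programming, all of this takes polynomial time. ∎

### A.2 Quadratic polynomials suffice

Theorem 1 needs no bound on the degree, but our construction also recovers Theobald's bound of two. Double the variables, as Grigoriev & Shpilrain (2014) do: replace each negative literal $-\theta_i$ by a new variable $\theta_i'$, and add the clause $(-\theta_i)\vee(-\theta_i')$.

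This preserves satisfiability. In one direction, set $\theta_i'=-\theta_i$. In the other, $\theta_i'=1$ forces $\theta_i=-1$.

The argument for Lemma 1(a) works for any number of literals. The old clauses now give linear tropical polynomials, which need no shift. After adding $\theta_i+\theta_i'$ to each term, the new clauses give the quadratics $\max(1+\theta_i+\theta_i',\ \theta_i',\ \theta_i)$. Theobald's longer reduction also preserves the number of solutions, which ours does not.

## B. Proofs: Side Claims on Memory

Both examples are due to Knoblauch & Diethe (2026).

### B.1 The sets $E(\theta)$ do not suffice

Let $\Theta=\mathbb N$, and let task $a\in\mathbb N$ have solution set $[a,\infty)=E(a)$. Start at $0$. On task $a$, stay put if the current parameter exceeds $a$, and otherwise move to $2a+2$.

This algorithm is optimal, and $C_t=[\theta_t,\infty)$ satisfies the conditions of KHD. However, for every $a$, the histories $(a,a)$ and $(a,a+1)$ end in the same state, and $a$ solves only the first. So no decoder exists for any non-empty $F$.

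### B.2 Weak optimality does not suffice

Let the tasks be the non-empty compact intervals in $\mathbb R$. Then every class is a singleton and is itself a task. Start at $0$ and always move to the nearest point of the new interval.

If the new interval meets the previous feasible interval, that nearest point lies in both. The algorithm is therefore weakly optimal. Yet the tasks $[0,1]$ and $[0,2]$ lead to the same state, so it does not have perfect memory.

## References

Blum, A. and Rivest, R. L. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127, 1992.

Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. arXiv:2204.10830, 2022.

Cook, S. A. The complexity of theorem-proving procedures. In *STOC*, pp. 151–158, 1971.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. W. H. Freeman, 1979.

Grigoriev, D. and Shpilrain, V. Tropical cryptography. *Communications in Algebra*, 42(6), 2014. arXiv:1301.1195.

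Khachiyan, L. G. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

Knoblauch, J. and Diethe, T. Optimal continual learning, revisited: a machine-checked audit of *Optimal Continual Learning has Perfect Memory and is NP-hard*, and what it means in practice. arXiv:2612.28835, 2026.

Knoblauch, J., Husain, H., and Diethe, T. Optimal continual learning has perfect memory and is NP-hard. In *ICML*, PMLR 119, pp. 5327–5337, 2020. arXiv:2006.05188.

McCloskey, M. and Cohen, N. J. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 24:109–165, 1989.

Nerode, A. Linear automaton transformations. *Proceedings of the American Mathematical Society*, 9(4):541–544, 1958.

Peng, L., Giampouras, P. V., and Vidal, R. The ideal continual learner: An agent that never forgets. In *ICML*, 2023. arXiv:2305.00316.

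Theobald, T. On the frontiers of polynomial computations in tropical geometry. *Journal of Symbolic Computation*, 41(12):1360–1375, 2006. Lemma numbers refer to arXiv:math/0411012.
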